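\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\let\emptyset=\varnothing
\newcommand{\query}[2]{\langle{#1}\,|\,{#2}\rangle}
\newcommand{\Term}{\mathit{Term}}
\newcommand{\Rlin}{\mathcal{R}_{\mathit{lin}}}
\newcommand{\Qlin}{\mathcal{Q}_{\mathit{lin}}}
\newcommand{\Ralg}{\mathcal{R}_{\mathit{alg}}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\ot}{\overline{\tau}}

\begin{document}

\title{Exact Derivation Neutrality and Layered Filters
for Binary Constraint Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Payet and Mesnard detect looping queries of a binary CLP rule by means of
derivation neutral filters. Their main theorem relates the operational
definition of these filters to a first-order formula, in constraint domains
where every element has a name. We improve it in two directions. First, for
the corrected formula, we replace the naming hypothesis with a condition on
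the domain that is necessary and sufficient. The reals satisfy it, with linear
or polynomial constraints. Second, we generalize filters to layered filters, a
first-order criterion that is correct in every domain. For a single recursive
binary rule over finite trees, or over the reals with linear constraints and
algebraic coefficients, this criterion is complete for non-termination itself:
the rule has a looping query if and only if it has a layered filter. The
earlier criterion uses two layers, and over finite trees no fixed number of
layers is enough.
\end{abstract}

\section{Introduction}\label{sec-intro}

A static non-termination analysis looks, in the text of a program, for a
finite proof that some query has an infinite derivation. For logic programs,
binary unfoldings reduce this task to the study of binary rules
\cite{CT99,PM06}, and the basic case is one recursive rule
$p(\tilde{s})\leftarrow c\diamond p(\tilde{t})$. An infinite derivation only
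requires each of its finite prefixes to be satisfiable. So a rule may loop
although its transition relation has no infinite path, in which case it has no
recurrent set in the sense of~\cite{Gupta08}.

Payet and Mesnard \cite{PM05} proposed a criterion for such rules that is
generic in the constraint domain. It extends the subsumption test with a
\emph{filter}, which selects some argument positions and places a condition on
them. The filter has to be \emph{derivation neutral} (DN), an operational
property that quantifies over all queries. Their main theorem states that DN
is equivalent to a first-order formula, provided that every element of the
domain is denoted by a ground term. The journal version \cite{PM09} corrects
the formula and adjusts the definition of DN. It shows that the equivalence
can fail, and proves it again for domains whose elements all have names. Two
questions remain. The naming hypothesis excludes the reals, one of the two
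running examples of \cite{PM05}, so one may ask in which domains the
equivalence really holds. Moreover, the equivalence only compares two forms of
the same sufficient condition, and that condition misses rules as simple as a
bounded counter.

Later work has followed other routes. For logic programs, Payet
\cite{Payet24,Payet25} gives sufficient conditions for infinite derivations
that are not periodic. For weak linear inequalities with rational
coefficients, the existence of an infinite real path is now known to be
decidable \cite{KOW26,WT26,ZZG26}. The existence of a looping query for one
rule is also decidable in two cases: over finite trees, by the weighted graphs
of Devienne \cite{Dev90} (see also \cite{DVB90}), and for weak rational linear
inequalities, by the theorem of Zhao, Zhao and Gan \cite{ZZG26} on bounded run
lengths. Each of these procedures is specific to its domain. Our subject is
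the generic criterion, and we claim no novelty for these decision problems.

This article contributes the following results.
\begin{itemize}
\item We characterize the domains in which DN is equivalent to its corrected
  logical form, for the definitions of both \cite{PM05} and \cite{PM09}
  (Theorem~\ref{thm-exact}). They include the reals with linear or polynomial
  constraints. In another domain, DN is undecidable although the first-order
  theory is decidable (Proposition~\ref{prop-undec}).
\item We introduce \emph{layered filters}, which are defined by first-order
  conditions and prove looping in every domain (Theorem~\ref{thm-correct}).
  A recursive binary rule that has a looping query always has a layered
  filter, both over finite trees (Theorem~\ref{thm-term}) and over the reals
  with strict and weak linear constraints (Theorem~\ref{thm-lin}). In the
  latter case the filter may use real algebraic coefficients, even when the
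  rule is rational.
\item Over finite trees, the number of layers gives a strict hierarchy, even
  if the rule is first unfolded (Theorem~\ref{thm-hier}). The logical criteria
  of \cite{PM05,PM09} are special cases with two layers
  (Proposition~\ref{prop-embed}).
\end{itemize}

Section~\ref{sec-prelim} fixes the notation. Section~\ref{sec-dn} deals with
derivation neutrality and Sect.~\ref{sec-layers} with layered filters. In
Sect.~\ref{sec-connections} we place the earlier criteria in the new
framework.

\section{Preliminaries}\label{sec-prelim}

\subsection{Constraint Domains}

A constraint domain provides a structure with a non-empty universe $D$ and a
set of primitive constraints that includes the equations between terms. As in
\cite{PM05}, the solver is exact: it accepts a finite conjunction of primitive
constraints if and only if that conjunction is satisfiable in the structure.
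A formula \emph{holds} if its universal closure is true in the structure.

\begin{example}
  $\Term$ is the domain of finite trees with equations. Its function symbols
  include a constant $a$, a unary symbol $s$ and the binary list constructor
  $[\,\cdot\,|\,\cdot\,]$. The domains $\Qlin$ and $\Rlin$ have universes
  $\mathbb{Q}$ and $\mathbb{R}$. Their primitive constraints are the linear
  equations and the strict and weak linear inequalities with rational
  coefficients. The domain $\Ralg$ is like $\Rlin$, with coefficients in the
  field $\Alg$ of real algebraic numbers.
\end{example}

A \emph{condition} is a finite conjunction of primitive constraints in which
some variables may be existentially quantified. A \emph{query set} is a subset
of some $D^n$, $n\geq 0$, that is defined by a condition. The set $D^0$ has
one element. Query sets are closed under intersection, product and projection.
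An element $b\in D$ is \emph{named} if $\{b\}$ is a query set. For
$E\subseteq D^n\times D^m$ and $A\subseteq D^n$, we write $E(A)$ for the image
of $A$ under $E$, and $E(b)$ for $E(\{b\})$. We use the same letter for a
query set and for a condition that defines it.

\subsection{Operational Semantics}

Programs may use any number of predicate symbols of each arity. A \emph{query}
$\query{p(\tilde{u})}{d}$, where $d$ is a finite conjunction of primitive
constraints, describes the set of values of $\tilde{u}$ in the solutions of
$d$. The sets so described are exactly the query sets. A \emph{rule} has the
form $r:=p(\tilde{s})\leftarrow c\diamond q(\tilde{t})$, where $c$ is a
satisfiable conjunction of primitive constraints. Its \emph{relation} $R$ is
the set of values of $(\tilde{s},\tilde{t})$ in the solutions of $c$. The rule
is \emph{recursive} if $p=q$.

Once $r$ is renamed apart, a derivation step leads from
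$\query{p(\tilde{u})}{d}$ to
$\query{q(\tilde{t})}{\tilde{s}=\tilde{u}\land c\land d}$, provided that the
new constraint is satisfiable. Hence a query that describes $S$ has a step if
and only if $R(S)\neq\emptyset$, and the resulting query describes $R(S)$. A
query \emph{loops} with respect to $\{r\}$ if it has an infinite derivation. A
\emph{run} of a recursive rule is a finite sequence of tuples in which
consecutive tuples are related by $R$.

\begin{lemma}\label{lem-runs}
  For a recursive rule $r:=H\leftarrow c\diamond B$, the following are
  equivalent: some query loops with respect to $\{r\}$; the query
  $\query{H}{c}$ loops with respect to $\{r\}$; the rule has runs of every
  length.
\end{lemma}
\begin{proof}
  A query that describes $S$ loops if and only if $R^n(S)\neq\emptyset$ for
  all $n$. The query $\query{H}{c}$ describes the set of all tuples that have
  an $R$-successor. \qed
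\end{proof}
When these properties hold, we say that $r$ \emph{loops}.

\subsection{Filters}

We restate the definitions of \cite{PM05} in terms of query sets. A
\emph{filter} $\Delta:=(\tau,\delta)$ gives, for each predicate symbol $p$, a
set $\tau(p)$ of argument positions and a non-empty query set $\delta(p)$ of
values for these positions. We write a tuple of arguments as $(u,w)$, where
$u$ collects the positions in $\tau$ and $w$ the other ones. The corresponding
projections of a set $S$ are $S_\tau$ and $S_{\ot}$. A query set $S'$ of
arguments of $p$ is \emph{$\Delta$-more general} than $S$ if
$S_{\ot}\subseteq S'_{\ot}$ and $S'_\tau\subseteq\delta(p)$. For a rule from
$p$ to $q$, we let $F:=\delta(p)$ and $G:=\delta(q)$.

\begin{definition}[Derivation Neutral \cite{PM05}]
  $\Delta$ is \emph{DN} for $r$ if, for all query sets $S$ and $S'$ such that
  $R(S)\neq\emptyset$ and $S'$ is $\Delta$-more general than $S$, we have
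  \[R(S)_{\ot}\subseteq R(S')_{\ot}
  \qquad\text{and}\qquad R(S')_\tau\subseteq G\;.\]
\end{definition}
The first inclusion forces $R(S')\neq\emptyset$, so the step from $S'$ exists.
The looping test of \cite{PM05} asks for a DN filter $\Delta$ such that
$\query{B}{c}$ is $\Delta$-more general than $\query{H}{c}$.

\section{Derivation Neutrality in Arbitrary Domains}\label{sec-dn}

\subsection{The Logical Form}

The formula called DNlog in \cite{PM05} amounts to
\begin{equation}\tag{N0}
  R(u,w,u',w')\land F(v)\rightarrow
  \exists v'\,[R(v,w,v',w')\land G(v')]\;.
\end{equation}
Contrary to what is stated there, it does not imply DN.

\begin{example}[From \cite{PM09}]
  In $\Qlin$, take $p(X)\leftarrow X\leq 3\land 2\leq Y\diamond p(Y)$ with
  $\tau(p)=\{1\}$ and $F=G=\{x\mid x\leq 3\}$. Then (N0) holds. But for
  $S=S'=\{0\}$, the set $R(S')$ is not included in $G$.
\end{example}

We therefore work with the following two formulas, which together imply (N0):
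\begin{align}
  R(u,w,u',w')\land F(v) &\rightarrow \exists v'\,R(v,w,v',w')\;,\tag{N1}\\
  R(u,w,u',w')\land F(u) &\rightarrow G(u')\;.\tag{N2}
\end{align}
The repair made in \cite{PM09} is slightly different. It adds to DN the
requirement that $R(S)_\tau\subseteq G$ for every $S$. We call the resulting
property DN$^+$. Its logical form in \cite{PM09} consists of (N1) and of the
formula (N2$^+$): $R(u,w,u',w')\rightarrow G(u')$. Thus DN$^+$ is the
conjunction of DN and (N2$^+$), and (N2$^+$) implies (N2).

\begin{lemma}\label{lem-easy}
  In every domain, {\rm(N1)} and {\rm(N2)} together imply DN, and DN implies
  {\rm(N2)}.
\end{lemma}
\begin{proof}
  Assume (N1) and (N2), and let $S'$ be $\Delta$-more general than $S$. If
  $(u,w)\in S$ and $R(u,w,u',w')$, then $S'$ contains some $(v,w)$ with
  $v\in F$, so $w'\in R(S')_{\ot}$ by (N1). Also $R(S')_\tau\subseteq G$ by
  (N2). For the second claim, take $S=S'=\{(u,w)\mid u\in F\}$. Formula (N2)
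  says that $R(S)_\tau\subseteq G$. This is trivial if $R(S)=\emptyset$, and
  follows from DN otherwise. \qed
\end{proof}

\subsection{Separating Domains}

It remains to determine when DN implies (N1). A \emph{box} in $D^m$ is a
product of $m$ query subsets of $D$.

\begin{definition}[Separating Domain]
  A constraint domain is \emph{separating} if it has the following two
  properties.
  \begin{itemize}
  \item {\bf(S1)} If $A,B\subseteq D^n$ are query sets and
    $A\not\subseteq B$, then $A\setminus B$ contains a non-empty query set.
  \item {\bf(S2)} If $E\subseteq D^n\times D^m$ and $F\subseteq D^n$ are query
    sets and $E(v)\neq E(D^n)$ for some $v\in F$, then there are $b\in F$ and
    a box that meets $E(D^n)$ but not $E(b)$.
  \end{itemize}
\end{definition}
Property (S1) is in the spirit of the second solution compactness condition of
Jaffar and Lassez \cite{JL87}. Property (S2) asks that a gap in a definable
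family of sets can be observed by testing each coordinate separately.

\begin{theorem}\label{thm-exact}
  For any constraint domain, the following are equivalent.
  \begin{enumerate}
  \item The domain is separating.
  \item For all rules and filters, DN is equivalent to the conjunction of
    {\rm(N1)} and {\rm(N2)}.
  \item For all rules and filters, DN$^+$ is equivalent to the conjunction of
    {\rm(N1)} and {\rm(N2$^+$)}.
  \end{enumerate}
\end{theorem}
\begin{proof}
  $1\Rightarrow 2$. By Lemma~\ref{lem-easy}, it is enough to assume that (N1)
  fails and to refute DN. Let $n$ be the size of $\tau(p)$ and let
  \[E:=\{(u,(w,w'))\mid\exists u'\,R(u,w,u',w')\}\;.\]
  Formula (N1) says that $E(v)=E(D^n)$ for all $v\in F$. So (S2) gives
  $b\in F$ and a box $U=U_1\times U_2$, split according to $(w,w')$, that
  meets $E(D^n)$ but not $E(b)$. Then $b\in F\setminus E^{-1}(U)$, so by (S1)
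  this difference contains a non-empty query set $F'$. The set
  $S':=F'\times U_1$ is $\Delta$-more general than $S:=D^n\times U_1$. But
  $R(S)_{\ot}$ meets $U_2$ and $R(S')_{\ot}$ does not. Hence DN fails.

  $2\Rightarrow 3$. Add (N2$^+$) to both sides of the equivalence.

  $3\Rightarrow 1$. Let $E\subseteq D^n\times(D^l\times D^{l'})$ and
  $F\subseteq D^n$ be query sets with $E(v)\neq E(D^n)$ for some $v\in F$.
  Both are non-empty. We may read $E$ as the relation of a rule from a symbol
  $p$ of arity $n+l$ to another symbol $q$ of arity $l'$, and we write $E[S]$
  for images in this reading. Take $\tau(p):=\{1,\dots,n\}$, $\delta(p):=F$
  and $\tau(q):=\emptyset$. Then (N2$^+$) is trivial and (N1) fails. By
  statement~3, DN fails, so there are non-empty query sets
  $S,S'\subseteq D^n\times D^l$ with
  \begin{equation}\label{eq-witness}
    S_{\ot}\subseteq S'_{\ot}\;,\qquad S'\subseteq F\times D^l\;,\qquad
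    E[S]\not\subseteq E[S']\;.
  \end{equation}

  We first prove (S1). If $B$ is empty, take $A$ itself. Otherwise
  use~(\ref{eq-witness}) with $E:=B$, $F:=A$ and $l=l'=0$. Then $E[S']$ is
  empty, which means that $S'\subseteq A\setminus B$.

  We prove (S2) by induction on $m$. If $m=0$, take $b:=v$ and the box $D^0$.
  Let $m\geq 1$ and use~(\ref{eq-witness}) with $l=1$ and $l'=m-1$. By (S1),
  there is a non-empty query set $T\subseteq E[S]\setminus E[S']$. Let
  \[E_1:=\{(u,w)\mid \exists y\in T\;(u,w,y)\in E\}\;.\]
  Some $(u,w)\in S$ belongs to $E_1$, and $S'$ contains a pair $(v_1,w)$ with
  $v_1\in F$. As $S'$ does not meet $E_1$, we get $E_1(v_1)\neq E_1(D^n)$. Now
  use~(\ref{eq-witness}) for $E_1$, with $l=0$ and $l'=1$. It gives a
  non-empty query set $F'\subseteq F$ with $E_1(D^n)\not\subseteq E_1(F')$.
  By (S1), there is a non-empty query set
  $U_1\subseteq E_1(D^n)\setminus E_1(F')$. Let
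  \[E_2:=\{(u,y)\mid \exists w\in U_1\;(u,w,y)\in E\}\;.\]
  Then $T$ meets $E_2(D^n)$, but it does not meet $E_2(v_2)$ for $v_2\in F'$.
  By the induction hypothesis, there are $b\in F$ and a box $U_2$ that meets
  $E_2(D^n)$ but not $E_2(b)$. The box $U_1\times U_2$ meets $E(D^n)$ but not
  $E(b)$. \qed
\end{proof}

\begin{corollary}\label{cor-reals}
  If every non-empty difference of two query sets contains a tuple of named
  elements, then the domain is separating. This is the case for $\Term$,
  $\Qlin$, $\Rlin$ and $\Ralg$, and for the reals with polynomial equations
  and inequalities over $\mathbb{Q}$.
\end{corollary}
\begin{proof}
  Property (S1) is immediate. For (S2), choose a tuple $(b,y)$ of named
  elements in $(F\times E(D^n))\setminus E$ and take the box $\{y\}$.

  In $\Term$ and $\Qlin$ all elements are named. In $\Rlin$ and $\Ralg$, by
  Fourier--Motzkin elimination, a difference of query sets is a finite union
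  of solution sets of linear systems. A solvable linear system has a solution
  in the field of its coefficients, and the elements of that field are named.
  With polynomial constraints, a non-empty difference contains a point with
  coordinates in $\Alg$, by the Tarski--Seidenberg transfer principle
  \cite{BCR98}. An algebraic number is named by its minimal polynomial and an
  isolating interval. \qed
\end{proof}

\begin{example}
  A separating domain need not have any named element. Let
  $D:=\{0,1\}^{\mathbb{N}}$, with equality and one predicate ``starts with
  $\pi$'' for each finite word $\pi$. A non-empty query subset of $D$ is a
  cylinder, hence not a singleton. Query sets and their sections $E(v)$ are
  closed in the product topology, and boxes form a basis of that topology.
  So a point outside $B$, or outside $E(v)$, lies in a box that misses this
  set. This gives (S2), and also (S1) after intersecting the box with $A$.

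  In contrast, $(\mathbb{Q},<,=)$ without constants is not separating. Its
  only non-empty unary query set is $\mathbb{Q}$, so (S2) fails when $E$ is
  equality.
\end{example}

\subsection{A Domain with No Computable Logical Form}

One could hope that some other formula captures DN in all domains. No
effective construction does so.

\begin{proposition}\label{prop-undec}
  There are a constraint domain with a decidable first-order theory and a
  rule $r$ such that it is undecidable whether a given filter is DN (or
  DN$^+$) for $r$.
\end{proposition}
\begin{proof}
  Fix a deterministic two-counter machine for which halting from $\gamma_n$,
  the initial configuration with counters $(n,0)$, is undecidable in $n$
  \cite{Minsky67}. Let $\gamma^+$ be the successor of a configuration
  $\gamma$, with $\gamma^+:=\gamma$ if $\gamma$ is final. The universe
  consists of the pairs $(\gamma,b)$ with $b\in\{0,1\}$. Besides equality,
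  there are five primitive relations:
  \begin{itemize}
  \item $\mathit{Step}$ relates $(\gamma,b)$ to $(\gamma^+,b)$;
  \item $\mathit{Succ}$ relates $(\gamma_n,b)$ to $(\gamma_{n+1},b')$ for all
    $n$, $b$ and $b'$;
  \item $\mathit{Init}$ holds of $(\gamma_0,0)$ and $(\gamma_0,1)$;
  \item $\mathit{Off}$ holds of all pairs $(\gamma,0)$;
  \item $\mathit{Done}$ holds of the pairs $(\gamma,1)$ with $\gamma$ final.
  \end{itemize}
  This structure is definable in Presburger arithmetic, so its theory is
  decidable. A condition defining $F_n:=\{\gamma_n\}\times\{0,1\}$ can be
  computed from $n$. Let $r:=p(X)\leftarrow\mathit{Off}(X)\diamond q$, with
  $\tau(p):=\{1\}$ and $\delta(p):=F_n$. Here DN and DN$^+$ coincide. They
  hold if and only if every non-empty query subset of $F_n$ meets
  $\mathit{Off}$, that is, if and only if $(\gamma_n,1)$ is not named.

  If the machine halts from $\gamma_n$, then $F_n$ together with a chain of
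  $\mathit{Step}$ constraints ending in $\mathit{Done}$ names $(\gamma_n,1)$.
  Suppose that it does not halt. Consider the map that fixes $(\gamma,b)$ if
  the machine halts from $\gamma$, and sends it to $(\gamma,0)$ otherwise.
  This map preserves the five relations, hence every query set. As it moves
  $(\gamma_n,1)$, that element is not named. \qed
\end{proof}

\section{Loop Inference Using Layered Filters}\label{sec-layers}

Even with an exact logical form, DN filters leave some elementary loops
undetected.

\begin{example}\label{ex-two}
  Consider these rules, over $\Rlin$ and $\Term$ respectively:
  \begin{gather*}
    p(X,N)\leftarrow 0\leq X\land X\leq N\diamond p(X+1,N)\;,\\
    \mathit{from}(X,[X|Y])\leftarrow\mathit{true}\diamond
    \mathit{from}(s(X),Y)\;.
  \end{gather*}
  Both loop, yet neither relation has an infinite path in either direction.
  We show in Sect.~\ref{sec-connections} that the test of \cite{PM05} fails on
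  them. A run of any given length is nevertheless easy to build. One computes
  the first argument from the start of the run to its end, and then the second
  argument from the end back to the start.
\end{example}

\subsection{Layered Filters}

We allow any number of such passes. Primed variables stand for the values at
the next instant, and $\phi'$ denotes $\phi$ with its free variables primed.

\begin{definition}[Layered Filter]
  A \emph{layered filter} of \emph{height} $k\geq 0$ has layers $1,\dots,k$.
  Layer $j$ consists of a sequence $\tilde{Z}_j$ of new variables, a
  \emph{direction} (forward or backward), a \emph{state condition} $\delta_j$
  on $\tilde{Z}_1,\dots,\tilde{Z}_j$, and a \emph{step condition} $e_j$ on
  these variables and their primed copies. Let
  $\Gamma_j:=\bigwedge_{l\leq j}(\delta_l\land e_l\land\delta'_l)$. For each
  $j$, the following formulas must hold:
  \begin{itemize}
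  \item {\bf(L1)} $\delta_1\land\dots\land\delta_{j-1}\rightarrow
    \exists_{\tilde{Z}_j}\delta_j$;
  \item {\bf(L2)} $\Gamma_{j-1}\land\delta_j\rightarrow
    \exists_{\tilde{Z}'_j}(e_j\land\delta'_j)$ if the layer is forward, and\\
    $\Gamma_{j-1}\land\delta'_j\rightarrow
    \exists_{\tilde{Z}_j}(e_j\land\delta_j)$ if it is backward.
  \end{itemize}
  It is a layered filter \emph{for} a recursive rule with relation $R$ if, for
  some sequence $\tilde{u}$ of terms over $\tilde{Z}_1,\dots,\tilde{Z}_k$, we
  also have
  \begin{itemize}
  \item {\bf(L3)} $\Gamma_k\rightarrow R(\tilde{u},\tilde{u}')$.
  \end{itemize}
\end{definition}

\begin{example}[Example~\ref{ex-two} continued]
  For the counter, take a forward layer $X$ with state condition $X\geq 0$ and
  step condition $X'=X+1$, and then a backward layer $N$ with state condition
  $X\leq N$ and step condition $N'=N$. For $\mathit{from}$, take a forward
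  layer $X$ with step condition $X'=s(X)$, and then a backward layer $Y$ with
  step condition $Y=[X|Y']$. Both state conditions are $\mathit{true}$.
\end{example}

A \emph{$j$-run} on a finite interval of integers gives values to
$\tilde{Z}_1,\dots,\tilde{Z}_j$ at each instant, in such a way that
$\delta_1,\dots,\delta_j$ are true at each instant and $e_1,\dots,e_j$ are
true between consecutive instants.

\begin{lemma}[Lifting]\label{lem-lift}
  Consider a $(j-1)$-run on $[t_0,t_1]$. If layer $j$ is forward (resp.
  backward), then any value of $\tilde{Z}_j$ that satisfies $\delta_j$ at
  $t_0$ (resp. $t_1$) is part of a $j$-run on $[t_0,t_1]$ that extends the
  given run. Moreover, every $j$-run, $0\leq j\leq k$, extends to a $k$-run on
  the same interval.
\end{lemma}
\begin{proof}
  For the first claim, apply (L2) once for each step, in the direction of the
  layer. By (L1) a starting value always exists, so the layers can be added
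  one after the other. \qed
\end{proof}

\begin{theorem}[Correctness]\label{thm-correct}
  In every constraint domain, if a recursive rule
  $r:=H\leftarrow c\diamond B$ has a layered filter, then $\query{H}{c}$ loops
  with respect to $\{r\}$.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem-lift}, the $0$-run on any finite interval extends to a
  $k$-run. By (L3), the successive values of $\tilde{u}$ form a run of $r$.
  Now apply Lemma~\ref{lem-runs}. \qed
\end{proof}

\subsection{Completeness for Logic Programming}

The graph used in the next proof is a form of the weighted graph of Devienne
\cite{Dev90}. We show that its strongly connected components can be turned
into layers.

\begin{theorem}[Logic Programming]\label{thm-term}
  Over $\Term$, a recursive rule loops if and only if it has a layered filter.
\end{theorem}
\begin{proof}
  By Theorem~\ref{thm-correct}, we only have to build a filter for a looping
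  rule. After applying a most general unifier of its constraint, we may assume
  that $R$ is the set of ground instances of $(\tilde{s},\tilde{t})$.

  \emph{Step 1: a system of equations.} A \emph{solution of radius $L$} is a
  family $(\theta_i)_{i\in\mathbb{Z}}$ of ground substitutions with
  $\tilde{t}\theta_i=\tilde{s}\theta_{i+1}$ for $|i|\leq L$. By
  Lemma~\ref{lem-runs}, solutions of every radius exist. A \emph{node} is a
  pair $(w,i)$, where $w$ is a subterm of $\tilde{s}$ or $\tilde{t}$ and
  $i\in\mathbb{Z}$. Its value in a solution is $w\theta_i$. Two nodes are
  equivalent if, for some $L$, they have equal values in every solution of
  radius $L$. The shift $\sigma(w,i):=(w,i+1)$ and its inverse preserve this
  equivalence. So $\sigma$ permutes the classes, with finitely many orbits.

  If a class $C$ contains a node $(f(w_1,\dots,w_m),i)$, we give it the
  equation $C=f(C_1,\dots,C_m)$, where $C_l$ is the class of $(w_l,i)$. We
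  call $C_1,\dots,C_m$ the children of $C$. The equation does not depend on
  the chosen node, because solutions of every radius exist and equal trees
  have equal roots and equal subtrees. If all nodes of $C$ are variables, we
  give it the equation $C=a$. This system is invariant under $\sigma$. The
  child relation has no cycle: the finitely many equivalences involved in a
  cycle would be true in a common solution, and a finite tree would be a
  proper subtree of itself.

  The classes with a finite orbit are finite in number, and their children
  also have finite orbits. Hence their equations define a ground term $g_C$
  for each such class $C$, and $g_{\sigma C}=g_C$ by induction on the child
  relation. We use $g_C$ as the \emph{name} of $C$. In each infinite orbit
  $\nu$ we choose a class $C_\nu$, and we use a variable $X_{\nu,i}$ as the
  name of $\sigma^iC_\nu$. From now on the equations are written with names.

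  \emph{Step 2: the directions.} Consider the finite graph whose vertices are
  the infinite orbits, with an edge of weight $d$ from $\nu$ to $\mu$ whenever
  $X_{\mu,d}$ is a child of $X_{\nu,0}$. By Step~1, no non-empty closed walk
  has weight~$0$. It follows that no strongly connected component has closed
  walks of both signs. Indeed, by repeating them often enough we would get
  closed walks of weights $d_1>0$ and $-d_2<0$ through one vertex, and $d_2$
  copies of the first followed by $d_1$ copies of the second would have
  weight~$0$.

  Call a component backward if it has a closed walk of positive weight, and
  forward otherwise. In a forward component, fix a vertex and let $\phi(\nu)$
  be the largest weight of a walk from it to $\nu$. Replacing $C_\nu$ with
  $\sigma^{\phi(\nu)}C_\nu$ changes the weight $d$ of an inner edge from $\nu$
  to $\mu$ into $\phi(\nu)+d-\phi(\mu)\leq 0$. Backward components are treated
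  in the same way with smallest weights. So we may assume that inner edges
  have weight $\leq 0$ in forward components and weight $\geq 0$ in backward
  components. Number the components $K_1,\dots,K_k$ so that every edge from
  $K_j$ leads to some $K_l$ with $l\leq j$.

  \emph{Step 3: the layers.} Choose $W\geq 1$ that bounds the absolute values
  of all weights, and bounds $|i|$ whenever $X_{\nu,i}$ names the class of a
  node $(w,0)$ or $(w,1)$. Let $L_j:=(k-j+2)W$, so that $L_j\geq 2W$ and
  $L_l\geq L_j+W$ for $l<j$. Layer $j$ has the direction of $K_j$, and its
  variables are the $X_{\nu,i}$ with $\nu\in K_j$ and $|i|\leq L_j$. The
  condition $e_j$ states that
  \[X'_{\nu,i}=X_{\nu,i+1}\qquad(\nu\in K_j,\ -L_j\leq i<L_j)\;.\]
  The condition $\delta_j$ consists of the equations of the $X_{\nu,i}$ with
  $\nu\in K_j$, for $-L_j+W\leq i\leq L_j$ in a forward layer and for
  $-L_j\leq i\leq L_j-W$ in a backward layer. By the signs of the inner
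  weights and the choice of the $L_l$, these equations only involve variables
  of layers $1,\dots,j$.

  The equations in $\delta_j$ are acyclic, and their left sides are distinct
  variables of layer $j$. So they can be solved for any values of the lower
  layers, which proves (L1).

  For (L2), let layer $j$ be forward and assume $\Gamma_{j-1}\land\delta_j$.
  Define $X'_{\nu,i}$ for $i<L_j$ by $e_j$. If $-L_j+W\leq i<L_j$, no variable
  in the equation of $X_{\nu,i}$ has the largest index of its layer. Hence
  $e_1,\dots,e_j$ turn the primed copy of this equation into the equation of
  $X_{\nu,i+1}$, which is true by $\delta_j$. The remaining primed equations
  are those of the $X'_{\nu,L_j}$. They are acyclic, and we use them to define
  these variables. The backward case is symmetric.

  For (L3), let $u_l$ be the name of the class of $(s_l,0)$ and take a
  solution of $\Gamma_k$. For each variable $x$ of the rule, let $x\theta$ be
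  the value of the name of the class of $(x,0)$. The equations of the
  $X_{\nu,i}$ with $|i|\leq W$ all belong to the state conditions. So, by
  induction on $w$, the name of the class of $(w,0)$ has value $w\theta$. In
  particular $\tilde{u}$ has value $\tilde{s}\theta$. By the step conditions
  and the identity $g_{\sigma C}=g_C$, the term $u'_l$ has the same value as
  the name of the class of $(s_l,1)$. This is also the class of $(t_l,0)$.
  Hence $\tilde{u}'$ has value $\tilde{t}\theta$. \qed
\end{proof}

\subsection{Completeness for Linear Constraints}

Let $\Lambda:=\Alg[z,z^{-1}]$, a principal ideal domain. It acts on real
sequences indexed by $\mathbb{Z}$ through $(zx)(t):=x(t+1)$. We use two
classical results.
\begin{itemize}
\item Gordan's theorem \cite{Schrijver86}: for a matrix $P$ over an ordered
  field, either $vP>0$ in every coordinate for some row $v$, or $Pw=0$ for
  some non-zero column $w\geq 0$.
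\item P\'olya's theorem \cite{HLP52}, in one variable: if a real Laurent
  polynomial $g$ is positive on $(0,\infty)$, then $(1+z)^Ng$ has non-negative
  coefficients for all large $N$.
\end{itemize}
The next lemma is a one-variable form of the local--global principle of
Einsiedler, Mouat and Tuncel \cite{EMT03}; see also \cite{Dong23}. We prove
the version that we need.

\begin{lemma}\label{lem-alt}
  Let $J$ be a finite non-empty set and $\mathcal{N}$ a submodule of
  $\Lambda^J$. At least one of the following holds.
  \begin{itemize}
  \item[(a)] There are $\lambda\in\Alg$ with $\lambda>0$ and a non-zero
    $w\in\Alg^J$ with $w\geq 0$ such that $y(\lambda)\cdot w=0$ for all
    $y\in\mathcal{N}$.
  \item[(b)] There is $y\in\mathcal{N}$ whose coordinates are all non-zero and
    have non-negative coefficients.
  \end{itemize}
\end{lemma}
\begin{proof}
  Let $P(z)$ be a polynomial matrix whose rows generate $\mathcal{N}$. Suppose
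  that (a) fails. Then $\Alg$ satisfies the universal sentence saying that
  $\lambda>0$, $w\geq 0$ and $P(\lambda)w=0$ imply $w=0$. By transfer
  \cite{BCR98}, this sentence is true in every real closed extension of
  $\Alg$, hence in every ordered extension. In any such field, Gordan's
  theorem gives for each $\lambda>0$ a row $v$ with $vP(\lambda)>0$.

  Apply this to $\lambda=z$ in the field $\Alg(z)$, ordered by the sign near
  $+\infty$, and multiply $v$ by the square of a common denominator. We get
  $y^\infty\in\mathcal{N}$ that is positive, in every coordinate, on some
  interval $[b_1,\infty)$. The order given by the sign just to the right of
  $0$ yields $y^0\in\mathcal{N}$ that is positive on some $(0,b_0]$. We take
  $b_0$ and $b_1$ rational with $0<b_0<b_1$. Next, each real $\lambda$ in
  $I:=[b_0/4,4b_1]$ has a real row $v$ with $vP>0$ near $\lambda$. A partition
  of unity gives a continuous row $v(\lambda)$ with $v(\lambda)P(\lambda)>0$
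  on $I$. Approximating it uniformly by rational polynomials gives
  $y^1\in\mathcal{N}$ that is positive on $I$. Let
  \[y:=y^1+\Big(\frac{z}{2b_1}\Big)^{N}y^\infty
          +\Big(\frac{b_0}{2z}\Big)^{N}y^0\;.\]
  We claim that $y>0$ on $(0,\infty)$ when $N$ is large. On $I$, the first
  term has a positive minimum, and the negative parts of the other two are
  $O(2^{-N})$. For $\lambda\geq 4b_1$, there are constants $c_0,c_1>0$ and an
  integer $d\geq 0$ with $y^\infty_i(\lambda)\geq c_0\lambda^{-d}$ and
  $|y^1_i(\lambda)|+|y^0_i(\lambda)|\leq c_1\lambda^d$ for all $i$. So, for
  $N\geq 2d$,
  \[y_i(\lambda)\geq\big(2^{N-2d}(2b_1)^{-2d}c_0-c_1\big)\lambda^d\;,\]
  which is positive for large $N$. The case $\lambda\leq b_0/4$ is symmetric.
  By P\'olya's theorem, the product of $y$ with a large power of $1+z$
  satisfies~(b). \qed
\end{proof}

Let $\mathcal{E}_\lambda$ be the $\Lambda$-module of the sequences
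$t\mapsto\lambda^tg(t)$, where $g$ is a polynomial over $\Alg$. The following
is a standard solvability argument for linear difference equations.

\begin{lemma}\label{lem-mode}
  Let $M_i\in\Lambda^{n}$, $i\in J$, be rows, and let
  $\mathcal{N}_J:=\{y\in\Lambda^J\mid\sum_i y_iM_i=0\}$. If $\lambda$ and $w$
  satisfy (a) for $\mathcal{N}_J$, then some $x\in\mathcal{E}_\lambda^{n}$
  satisfies $(M_ix)(t)=\lambda^tw_i$ for all $i\in J$ and $t\in\mathbb{Z}$.
\end{lemma}
\begin{proof}
  The operator $z-\lambda$ maps $\lambda^tg(t)$ to
  $\lambda^{t+1}(g(t+1)-g(t))$, so it is onto $\mathcal{E}_\lambda$. An
  element $f\in\Lambda$ with $f(\lambda)\neq 0$ acts bijectively, since it is
  triangular with diagonal $f(\lambda)$ in the basis $(\lambda^tt^d)_{d\geq0}$.
  So $\mathcal{E}_\lambda$ is divisible, and therefore injective because
  $\Lambda$ is a principal ideal domain. By (a), sending $\sum_i y_iM_i$ to
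  the sequence $t\mapsto\lambda^t\,y(\lambda)\cdot w$ defines a homomorphism
  on the span of the $M_i$. Extend it to $\Lambda^n$, and let $x$ list the
  images of the unit vectors. \qed
\end{proof}

The next proof removes inequalities from a homogenized system with the help of
exponential-polynomial sequences. This device is used for infinite paths in
\cite{KOW26,WT26}, where faster sequences dominate slower ones. Here the rates
may come in any order, and the layers provide the domination.

\begin{theorem}[Linear Constraints]\label{thm-lin}
  Over $\Ralg$, a recursive rule loops if and only if it has a layered filter.
\end{theorem}
\begin{proof}
  Again we only have to build a filter for a looping rule. By Fourier--Motzkin
  elimination, $R$ is defined by finitely many strict or weak affine
  inequalities over $\Alg$. Add a coordinate $h$ to the tuples, multiply the
  constant terms by $h$, and add the inequalities $h>0$, $h'-h\geq 0$ and
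  $h-h'\geq 0$. We obtain a set $J_1$ of \emph{rows}, each of the form
  $\ell_i(x,x')>0$ or $\ell_i(x,x')\geq 0$ with $\ell_i(x,x')=A_ix+B_ix'$. For
  $h=h'=1$ they define $R$. Let $M_i:=A_i+zB_i$, so that
  $(M_ix)(t)=\ell_i(x(t),x(t+1))$.

  \emph{Step 1: removing rows.} As long as $J_j$ is non-empty and
  $\mathcal{N}_{J_j}$ satisfies (a), choose witnesses $\lambda_j$ and $w_j$,
  and use Lemma~\ref{lem-mode} to choose $x_j$, with coordinates in
  $\mathcal{E}_{\lambda_j}$, such that
  \begin{equation}\label{eq-mode}
    \ell_i(x_j(t),x_j(t+1))=\lambda_j^t\,w_{j,i}
    \qquad(i\in J_j,\ t\in\mathbb{Z})\;.
  \end{equation}
  Let $J_{j+1}:=\{i\in J_j\mid w_{j,i}=0\}$. The sets decrease strictly, so
  the process stops at some $J_{m+1}$.

  No row of $J_{m+1}$ is strict. Indeed, if this set is non-empty, then
  Lemma~\ref{lem-alt} gives $y\in\mathcal{N}_{J_{m+1}}$ as in (b), say
  $y_i=\sum_{|t|\leq L}y_{i,t}z^t$. Take a run $x(-L),\dots,x(L+1)$ of the
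  rule, with $h=1$. From $\sum_iy_iM_i=0$ we get
  \[\sum_{i\in J_{m+1}}\ \sum_{|t|\leq L}y_{i,t}\,\ell_i(x(t),x(t+1))=0\;.\]
  All terms are non-negative, and each $i$ has some $y_{i,t}>0$. So each of
  these forms $\ell_i$ vanishes somewhere on the run, and its row is weak.

  In particular, the row $h>0$ is removed at some stage $o$. The two rows for
  $h'=h$ are never removed, since their forms are opposite and $w_j\geq 0$. So
  the $h$-coordinate of each $x_j$ is a constant $h_j$. By~(\ref{eq-mode}), we
  have $h_j=0$ for $j<o$, and also $h_o>0$ and $\lambda_o=1$. Rescale $x_o$
  and $w_o$ so that $h_o=1$. If $j>o$ and $h_j\neq 0$, then $\lambda_j=1$, and
  we replace $x_j$ with $x_j-h_jx_o$. This preserves~(\ref{eq-mode}) because
  $w_o$ vanishes on $J_j$. Now $h_j=0$ for all $j\neq o$.

  \emph{Step 2: linear updates.} Let $d$ bound the degrees of the polynomials
  in all the $x_j$, and let $\beta(t)$ be the column $(1,t,\dots,t^d)$. There
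  are matrices $V_j$ and $T_j$ over $\Alg$, with $T_j$ invertible, such that
  \[x_j(t)=\lambda_j^t\,V_j\beta(t)\qquad\text{and}\qquad
    T_j\beta(t)=\lambda_j\beta(t+1)\;.\]
  Let $\alpha(\xi)$ be the first coordinate of $\xi\in\mathbb{R}^{d+1}$. The
  vectors $\beta(t)$ span $\mathbb{R}^{d+1}$, so for all $\xi$ we have
  $\alpha(T_j\xi)=\lambda_j\alpha(\xi)$ and
  \begin{equation}\label{eq-slack}
    \ell_i(V_j\xi,V_jT_j\xi)=w_{j,i}\,\alpha(\xi)\qquad(i\in J_j)\;.
  \end{equation}
  For the same reason, the $h$-coordinate of $V_j\xi$ is $\alpha(\xi)$ if
  $j=o$, and $0$ otherwise. Let $\|\cdot\|$ be the maximum norm and let
  $\kappa$ be the largest operator norm of the $T_j$. Then $\kappa\in\Alg$ and
  $\kappa\geq\lambda_j$ for all $j$.

  \emph{Step 3: the layers.} We use vectors $\xi_1,\dots,\xi_m$ of $d+1$
  variables and single variables $\mu_1,\dots,\mu_{m-1}$. Each of them forms
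  one layer, with step condition $\xi'_j=T_j\xi_j$ or $\mu'_j=\kappa\mu_j$.
  The order of the layers is
  \[\xi_o,\quad\mu_o,\xi_{o+1},\dots,\mu_{m-1},\xi_m,\quad
    \mu_{o-1},\xi_{o-1},\dots,\mu_1,\xi_1\;.\]
  Let $C\geq 1$ be an integer, to be fixed below. The state conditions and the
  directions are as follows. A bound on a norm stands for a conjunction of
  linear inequalities.
  \[\begin{array}{l@{\quad}l@{\qquad}l@{\qquad}l}
    1. & \xi_o & \alpha(\xi_o)=1 & \text{forward}\\
    2. & \mu_j\ (j\geq o) & 0<\mu_j\leq\alpha(\xi_j) & \text{backward}\\
    3. & \xi_j\ (j>o) & \alpha(\xi_j)>0\land C\|\xi_j\|\leq\mu_{j-1}
       & \text{forward}\\
    4. & \mu_j\ (j<o) & C\|\xi_{j+1}\|\leq\mu_j & \text{forward}\\
    5. & \xi_j\ (j<o) & \mu_j\leq\alpha(\xi_j) & \text{backward}
  \end{array}\]
  Witnesses for (L1) are, line by line, $(1,0,\dots,0)$, $\alpha(\xi_j)$,
  $(\mu_{j-1}/C,0,\dots,0)$, $C\|\xi_{j+1}\|$ and $(\mu_j,0,\dots,0)$.

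  Each step condition is an invertible update, so for (L2) we only have to
  check that the state condition is preserved in the stated direction. Line~1
  is preserved because $\lambda_o=1$. The signs of $\mu_j$ and $\alpha(\xi_j)$
  are preserved in both directions. For lines 3 and~4, the inequality
  $C\|\xi_{j+1}\|\leq\mu_j$ gives
  \[C\|\xi'_{j+1}\|\leq C\kappa\|\xi_{j+1}\|\leq\kappa\mu_j=\mu'_j\;.\]
  For lines 2 and~5, we have $\mu'_j\geq 0$, and $\mu'_j\leq\alpha(\xi'_j)$
  gives
  \[\mu_j=\mu'_j/\kappa\leq\mu'_j/\lambda_j
    \leq\alpha(\xi'_j)/\lambda_j=\alpha(\xi_j)\;.\]

  For (L3), let $x:=\sum_jV_j\xi_j$ and let $\tilde{u}$ be $x$ without its
  $h$-coordinate. Assume all state and step conditions. Then
  $x'=\sum_jV_jT_j\xi_j$ and $h=h'=1$. Moreover, $\alpha(\xi_j)>0$ for all
  $j$, and $\|\xi_l\|\leq\alpha(\xi_j)/C$ whenever $l>j$. If $i\in J_{m+1}$,
  then $\ell_i(x,x')=0$ by~(\ref{eq-slack}), and the row is true because it is
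  weak. Suppose instead that row $i$ is removed at stage $j$.
  By~(\ref{eq-slack}), the earlier stages contribute $0$ to $\ell_i(x,x')$,
  and stage $j$ contributes $w_{j,i}\,\alpha(\xi_j)$ with $w_{j,i}>0$. A later
  stage $l$ contributes at most $\gamma\|\xi_l\|$ in absolute value, for a
  constant $\gamma$ that does not depend on $C$. Hence
  \[\ell_i(x,x')\geq(w_{j,i}-m\gamma/C)\,\alpha(\xi_j)\;.\]
  For large $C$, this is positive for all removed rows. \qed
\end{proof}

A rule of $\Rlin$ or $\Qlin$ can be read in $\Ralg$. This does not change
whether it loops, because a finite rational linear system is solvable over
$\mathbb{Q}$ if and only if it is solvable over $\mathbb{R}$. So
Theorem~\ref{thm-lin} covers such rules too, with the filter taken in $\Ralg$.

\begin{corollary}
  Over $\Term$ and over $\Ralg$, there is an algorithm that, given a recursive
  rule, returns either a layered filter for it or a bound on the length of all
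  its derivations.
\end{corollary}
\begin{proof}
  Both first-order theories are decidable \cite{Maher88,BCR98}, so
  (L1)--(L3) can be checked. Enumerate the candidate filters, and in parallel
  test for $n=1,2,\dots$ whether $R^n$ is empty. By Lemma~\ref{lem-runs} and
  Theorems~\ref{thm-term} and~\ref{thm-lin}, exactly one search succeeds. \qed
\end{proof}

These completeness results concern the query $\query{H}{c}$, which is also the
query that the test of \cite{PM05} is about. Over $\Term$, they cannot be
extended to every given query. Finiteness of the derivation of a given query
with one binary rule is semi-decidable but undecidable \cite{DLR93}, so
looping has no complete system of checkable certificates.

\subsection{The Number of Layers}

For $k\geq 1$, let $r_k$ be the $\Term$ rule
$p(X_1,\dots,X_k)\leftarrow c_1\land\dots\land c_k\diamond p(X'_1,\dots,X'_k)$,
where $c_1$ is $X'_1=s(X_1)$ and, for $l\geq 2$, the equation $c_l$ is
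\[X_l=[X_{l-1}|X'_l]\ \text{ if $l$ is even},\qquad
  X'_l=[X_{l-1}|X_l]\ \text{ if $l$ is odd}.\]
The rule $r_2$ has the same relation as $\mathit{from}$. We write $r_k^n$ for
the $n$-fold unfolding of $r_k$, whose relation is $R^n$.

\begin{theorem}[Hierarchy]\label{thm-hier}
  Over $\Term$, the rule $r_k$ has a layered filter of height $k$. For every
  $n\geq 1$, the directions of any layered filter for $r_k^n$ contain the
  alternating sequence forward, backward, forward, \dots{} of length $k$ as a
  subsequence. In particular, its height is at least $k$.
\end{theorem}
\begin{proof}
  For the first claim, let layer $l$ have the variable $X_l$, the state
  condition $\mathit{true}$ and the step condition $c_l$. It is forward for
  odd $l$ and backward for even~$l$.

  Now take a layered filter of height $m$ for $r_k^n$. We have $m\geq 1$, as
  no tuple is related to itself by $R^n$. We may assume that $\tilde{u}$
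  consists of variables $U_1,\dots,U_k$: adding new variables $U_l$ to the
  last layer, and the equations $U_l=u_l$ to its state condition, preserves
  (L1)--(L3).

  A \emph{probe} is a triple $P=(Z,t,\pi)$ made of a variable of the filter,
  an instant and a tree position. Its value in a run is the subtree at $\pi$
  of the value of $Z$ at $t$, if that subtree exists. Let
  $P\rho:=(Z,t,\pi\rho)$ and $\sigma^dP:=(Z,t+d,\pi)$. We write $P\approx Q$
  if, for some $L$, both probes are defined and have equal values in every
  $m$-run on $[-L,L]$. This relation is symmetric and transitive. If
  $P\approx P$, the \emph{level} of $P$ is the least $j$ such that
  $P\approx Q$ for a probe $Q$ whose variable is in layer $j$. Levels are
  invariant under $\approx$ and under shifts. If $P\approx Q$ and
  $P\rho\approx P\rho$, then $P\rho\approx Q\rho$. So the level of $P\rho$ is
  at most that of $P$.

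  \emph{Claim.} Suppose that $P\rho\approx\sigma^dP$ with $\rho$ non-empty,
  and let $j$ be the level of $P$. If $d>0$ then layer $j$ is backward, and if
  $d<0$ then it is forward.

  The two cases are exchanged by reversing time, so let $d>0$ and suppose that
  layer $j$ is forward. After replacing $P$ with an equivalent probe and
  shifting, we have $P=(Z,0,\pi)$ with $Z$ in layer $j$. Let $L\geq d$ witness
  $P\rho\approx\sigma^dP$. By Lemma~\ref{lem-lift}, these two probes are also
  defined and equal in every $j$-run on $[-L,L]$. Apply this to the shifts of
  that interval by $0,d,2d,\dots$ It follows that, for every $N\geq 1$,
  \begin{equation}\label{eq-probe}
    P\rho^N\text{ is defined and equals }\sigma^{Nd}P
    \text{ in every $j$-run on }[-L,L+Nd]\;.
  \end{equation}
  In particular, $P\rho^N$ has level $j$.

  The $j$-runs on $[-L,L]$ are described by a finite system of equations, once
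  the quantified variables are renamed apart. So they are given by the ground
  instances of a most general unifier $\eta$. Let $w$ be the term that $\eta$
  assigns to $Z$ at instant~$0$. Since $j$-runs exist on all finite intervals,
  (\ref{eq-probe}) shows that each $\pi\rho^N$ is a position in some instance
  of $w$. Fix $N$ such that $\pi\rho^N$ is longer than the depth of $w$. Then
  $\pi\rho^N=\pi_0\pi_1$, where $w$ has a variable $X$ at $\pi_0$ and $\pi_1$
  is non-empty.

  Suppose that $X$ occurs, at a position $\pi_2$, in the term that $\eta$
  assigns to a variable $Y$ of a lower layer at an instant $t$. Then
  $P\rho^N\approx(Y,t,\pi_2\pi_1)$, which is impossible as $P\rho^N$ has
  level~$j$. So $X$ has no such occurrence. Take any $j$-run on $[-L,L+Nd]$.
  Its restriction to $[-L,L]$ comes from a ground instance of $\eta$. In this
  instance, change the value of $X$ to the constant $a$. We get a $j$-run on
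  $[-L,L]$ with the same lower layers. As layer $j$ is forward,
  Lemma~\ref{lem-lift} extends it from instant $L$ to instant $L+Nd$ along the
  old lower layers. In the resulting run $P\rho^N$ is undefined, which
  contradicts~(\ref{eq-probe}). This proves the claim.

  Let $P_l$ be the probe of $U_l$ at instant $0$ with the empty position. We
  write $2^n$ for the position $2\cdots 2$ of length $n$, and similarly $1^n$.
  By (L3), we have $P_11^n\approx\sigma^{-1}P_1$ and
  \[\begin{array}{l@{\qquad}l@{\qquad}l}
    P_l2^n\approx\sigma P_l\,, & P_l1\approx P_{l-1} & (l\text{ even}),\\
    P_l2^n\approx\sigma^{-1}P_l\,, & P_l2^{n-1}1\approx\sigma^{-1}P_{l-1}
      & (l\geq 3\text{ odd}).
  \end{array}\]
  By the second column, the levels of $P_1,\dots,P_k$ are non-decreasing. By
  the claim, the corresponding layers are forward for odd $l$ and backward for
  even $l$. So the levels increase strictly. \qed
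\end{proof}

\section{Connections with Earlier Results}\label{sec-connections}

A non-empty query set that is recurrent in the sense of \cite{Gupta08} gives a
layered filter with a single forward layer, whose step condition is $R$. The
subsumption test gives a single backward layer, whose state condition is the
set described by $\query{H}{c}$. The criteria of Payet and Mesnard combine one
layer of each kind, in a fixed order.

\begin{proposition}\label{prop-embed}
  In any domain, let $r:=H\leftarrow c\diamond B$ be a recursive rule and
  $\Delta$ a filter that satisfies {\rm(N0)}. If $\query{B}{c}$ is
  $\Delta$-more general than $\query{H}{c}$, then $r$ has a layered filter
  made of a backward layer followed by a forward layer.
\end{proposition}
\begin{proof}
  The backward layer has the variables $w$, with
  $e_1:=\exists u\,u'\,R(u,w,u',w')$ and $\delta_1:=\exists w'\,e_1$. The
  forward layer has the variables $u$, with $e_2:=R(u,w,u',w')$ and
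  $\delta_2:=F(u)$. As $R$ and $F$ are non-empty, (L1) holds. For the first
  layer, (L2) says that outside the positions $\tau$ the set described by
  $\query{H}{c}$ is included in the one described by $\query{B}{c}$. For the
  second layer, (L2) follows from (N0), since $G=F$. Finally, (L3) follows
  from $e_2$. \qed
\end{proof}

So the logical looping test of \cite{PM05} is correct, although (N0) does not
imply DN. The proposition also covers the logical test of \cite{PM09}, because
(N1) and (N2$^+$) imply (N0). In a separating domain, by
Theorem~\ref{thm-exact}, it covers the operational tests of both papers as
well. Our generalization is strict in both domains considered in \cite{PM05}.

\begin{example}[Example~\ref{ex-two} continued]
  By Theorem~\ref{thm-hier}, a layered filter for $\mathit{from}$, or for any
  of its unfoldings, has a forward layer below a backward layer. By
  Corollary~\ref{cor-reals} and Proposition~\ref{prop-embed}, the tests of
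  \cite{PM05,PM09} therefore fail on all these rules, whatever the filter.

  For the counter, a successful filter would satisfy (N0), again by
  Corollary~\ref{cor-reals}. If $\tau(p)=\emptyset$, the test fails because
  $(0,0)$ is described by the head and not by the body. If $\tau(p)=\{1\}$,
  then (N0) with $N=0$ forces $F=\{0\}$ and also $1\in F$. If $\tau(p)=\{2\}$,
  it forces the elements of $F$ to be at least as large as every $X\geq 0$. If
  $\tau(p)=\{1,2\}$, it yields an infinite path. Each of these is impossible.
\end{example}

\section{Conclusion}

We have determined the constraint domains in which derivation neutrality
agrees with its corrected logical form. We have also extended filters to a
generic first-order criterion that detects every looping recursive binary rule
over $\Term$ and over $\Ralg$. Several questions are left open. We do not know
whether a looping rule of $\Rlin$ always has a layered filter with rational
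coefficients, nor whether the hierarchy of heights is strict over the reals.
We have given no useful bound on the cost of finding a filter. Finally, our
completeness theorems concern one rule at a time, so they do not cover
derivations that use several rules in a non-periodic order, such as those
studied in \cite{Payet24,Payet25}.

\end{document}
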